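# On the unsupported solutions of the Bi-objective Spanning Tree Problem with bounded integer costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Bi-objective Spanning Tree Problem (BSTP), every edge has a cost and a time, and both totals are to be minimized. Weighted sums reach only the supported part of the Pareto front. We prove that, when the costs are integers in $[0,\Delta]$, every nondominated point is attained within $O(\Delta^4)$ edge exchanges of a supported tree, whatever the size of the graph and of the times. This follows from a proximity theorem for arbitrary matroids with $k$ bounded integer objectives and one unrestricted objective. We then show that the exchanges around a given tree can be confined to $O(\Delta^6)$ edges. For a graph with $n$ nodes, $m$ edges and integer times in $[0,\Gamma]$, this gives two deterministic exact algorithms. The first finds a Kalai-Smorodinsky solution among all spanning trees in time $\tilde O(m\Delta+\Delta^{O(1)}\Gamma)$. The second lists the entire Pareto front in time $\tilde O(m+n\Delta^{O(1)}\Gamma)$. In both bounds the factor $\Gamma$ can be replaced by $2^{\Delta^{O(1)}}$, so both problems take time near-linear in $m$ for every fixed $\Delta$.

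**Keywords:** Bi-objective Spanning Tree Problem · Kalai-Smorodinsky solution · Matroids · Proximity

## 1 Introduction

The Bi-objective Spanning Tree Problem (BSTP) asks for the best trade-offs between the total cost and the total time of a spanning tree. A tree is *efficient* if no tree is as good in both objectives and better in one. The objective vectors of efficient trees are the *nondominated points*, and they form the *Pareto front*. An efficient tree is *supported* if it minimizes a positive weighted sum of the objectives.

The extreme supported points can be computed in polynomial time (see [1]). The other points are harder to reach. Two-phase methods look for them by ranking trees [17], with no polynomial guarantee. Single edge exchanges do not connect the efficient trees [6].

Nguyen, Nguyen, Nguyen and Vu [15] proposed to select one compromise, the *Kalai-Smorodinsky* (KS) solution, which minimizes the worse of the two normalized objectives. They search the supported trees with logarithmically many minimum spanning tree computations. They leave open the design of an efficient algorithm over the whole front. That problem is NP-hard for weights written in binary (Remark 2), so we study integer weights of bounded range, as in their experiments.

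Let the costs lie in $[0,\Delta]$ and the times in $[0,\Gamma]$. Two exact approaches are classical.

- For $\Delta=1$, the swap technique of Gabow and Tarjan [10] runs in near-linear time. In this case every efficient tree is supported (see also [11]).
- For general $\Delta$, the method of Barahona and Pulleyblank [2] is polynomial in $\Delta$ and $\Gamma$. It expands a determinant of order $n-1$ into as many as $\Theta(n^2\Delta\Gamma)$ coefficients.

We obtain near-linear dependence on the graph together with polynomial dependence on the ranges. Our results are the following.

1. **Proximity** (Theorem 1 and Corollary 1). Every nondominated point is attained within $O(\Delta^4)$ exchanges of a supported tree. The bound does not involve $n$ or $\Gamma$. The underlying theorem holds for every matroid, with any number of bounded integer objectives and one unrestricted objective.
2. **Kernel** (Theorem 2). Given a tree, the best results of at most $q$ exchanges can be obtained inside a set of $O(\Delta^2q)$ edges, which can be found in time $\tilde O(m\Delta)$.
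3. **Algorithms** (Theorems 3–5). A KS solution among all trees can be found in time $\tilde O(m\Delta+\Delta^{O(1)}\Gamma)$, and the entire front in time $\tilde O(m+n\Delta^{O(1)}\Gamma)$. With a fixed number $k$ of bounded objectives, $n$ becomes $n^k$ in the latter bound, and this exponent is optimal.

Here $\tilde O$ hides factors polylogarithmic in $m$, $\Delta$ and $\Gamma$. The algorithms improve on the determinant method when $\Delta$ is at most a small power of $n$. To our knowledge, no near-linear algorithm for the front was known even for $\Delta=2$ with unrestricted times.

Section 2 reviews proximity results and proves ours. Section 3 constructs the kernel and states the algorithms. Section 4 treats more than two objectives, and Section 5 concludes.

## 2 Proximity for BSTP

### 2.1 Proximity: A literature review

A proximity theorem bounds the distance between an optimum of a relaxation and an integer optimum. Consider integer programs with $k$ equations, coefficients of absolute value at most $\Delta$, bounded variables and an arbitrary linear objective. For these, Eisenbrand and Weismantel [8] proved a bound of $(k\Delta)^{O(k)}$. Their argument uses the fact that unit changes of different variables can be combined freely. Exchanges in a spanning tree cannot.

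The closest earlier work is by Eisenbrand, Rohwedder and Węgrzycki [7]. They proved bounds of the form $(k\Delta)^{O(k)}$ for the feasibility problem of finding a matroid base of prescribed weight. From these they derived algorithms exponential in $\Delta$. For matroids given by an oracle, polynomial dependence on $\Delta$ is impossible [4]. Their bounds concern feasibility, so each objective must be encoded as a bounded weight, and the bound then depends on $\Gamma$. Theorem 1 removes this restriction for one objective. We borrow their idea of large exchanges between two weight classes.

Liu and Xu [14] and Hörsch et al. [13] study the analogous question for labels in an abelian group. The proximity bounds with an objective that we know from that work need special matroids or very small groups.

### 2.2 Supported trees and greedy exchanges

Let $G=(V,E)$ be connected, with $n$ nodes and $m$ edges. Parallel edges are allowed. The edges have costs $c:E\to\{0,\dots,\Delta\}$ and times $t:E\to\{0,\dots,\Gamma\}$, where $\Delta\ge2$ and $\Gamma\ge1$. All spanning trees have the same size, so any weights with these ranges can be shifted into this form.

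We first sharpen the binary search of [15], so that it ends with two adjacent trees. The use of adjacent Lagrangian optima goes back to Ravi and Goemans [16].

**Proposition 1.** *Let $\lambda_1<\lambda_2$ be rationals of encoding length $O(\log(\Delta\Gamma))$, and let $T_i$ minimize $t+\lambda_ic$. Let $\psi$ be an affine function of $(c(T),t(T))$ with $\psi(T_1)\ge0\ge\psi(T_2)$. With $\tilde O(1)$ minimum spanning tree computations and sign tests of $\psi$, one can find trees $B_1,B_2$ such that:*

- *both minimize $t+\lambda c$ for the same $\lambda\in[\lambda_1,\lambda_2]$;*
- *they differ by at most one exchange;*
- *$\psi(B_1)\ge0\ge\psi(B_2)$.*

*Proof.* The order of the edges under $t+\lambda c$ changes only at fractions with denominator at most $\Delta$. Two such fractions differ by at least $1/\Delta^2$. Bisect the interval, keeping the sign conditions at its ends, until it is shorter than $1/\Delta^2$. It then contains at most one such fraction, so the current trees $T_1,T_2$ are optimal for a common $\lambda$.

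If they have equal cost, they also have equal time, and we take $B_1=B_2=T_1$. Otherwise their objective vectors determine $\lambda$.

For $0\le j\le n-1$, run Kruskal's algorithm on $t+\lambda c$. Break ties first in favor of the first $j$ edges of $T_2$, then in favor of $T_1$. This gives $T_1$ for $j=0$ and $T_2$ for $j=n-1$. Increasing $j$ moves one edge in the order, which changes the tree by at most one exchange. A bisection on $j$ finds $B_1$ and $B_2$. □

The structural results hold in a wider setting. Let $M$ be a matroid on $E$, with weights $w:E\to\{0,\dots,\Delta\}^k$ and times $t:E\to\mathbb R$. The BSTP is the graphic case with $k=1$ and $w=c$. The elements of weight $g$ form the *class* $E_g$. There are at most $p=(\Delta+1)^k$ classes.

**Definition 1.** A *weighted-sum base* is a base that minimizes $t+\lambda\cdot w$ for some $\lambda\in\mathbb R^k$. A base $A'$ *covers* a base $A$ if $w(A')=w(A)$ and $t(A')\le t(A)$.

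We use the following case of Edmonds' matroid intersection theorem [5].

**Fact 1.** *Partition $E$ into cells. Let $z$ be a convex combination of incidence vectors of bases, and suppose that its sum over each cell is an integer. Then $z$ is a convex combination of bases that all have exactly these numbers of elements in the cells.*

Fix a total order on $E$, a base $T$, and sets $X\subseteq T$ and $Y\subseteq E\setminus T$. Scan $X\cup Y$ in order. *Reject* an element if it is spanned by $T\setminus X$ together with the earlier elements of $X\cup Y$, and *accept* it otherwise. Let $\mathrm{out}_T(X,Y)$ be the rejected part of $X$, and let $\mathrm{in}_T(X,Y)$ be the accepted part of $Y$.

This scan is the greedy algorithm started from $T\setminus X$. Hence the two sets have equal size, and exchanging them in $T$ gives a base. If the order sorts the elements by a function $\ell$, the new base has $\ell$-value at most $\ell(T)$.

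**Lemma 1.** *Let $X'\subseteq X$ and $Y'\subseteq Y$. Then*

*(a) $\mathrm{out}_T(X,Y')\subseteq\mathrm{out}_T(X,Y)$ and $\mathrm{in}_T(X,Y)\cap Y'\subseteq\mathrm{in}_T(X,Y')$;*

*(b) $\mathrm{in}_T(X',Y)\subseteq\mathrm{in}_T(X,Y)$ and $\mathrm{out}_T(X,Y)\cap X'\subseteq\mathrm{out}_T(X',Y)$.*

*Proof.* The set against which an element is tested shrinks when $Y$ is replaced by $Y'$. It grows when $X$ is replaced by $X'$. □

### 2.3 The proximity theorem

Put $H=(k\Delta)^k$ and $R=(k+1)H(H+1)p^2$. For $k=1$ this gives $R=2\Delta(\Delta+1)^3$.

**Theorem 1.** *Let $M$ be any matroid with $w:E\to\{0,\dots,\Delta\}^k$ and $t:E\to\mathbb R$, and let $B$ be a weighted-sum base. Every base $A$ is covered by a base $A'$ with*
$$|A'\setminus B|\le(k\Delta)^{k-1}\,\|w(A)-w(B)\|_1+R.$$

*Proof.* Let $B$ minimize $\ell=t+\lambda\cdot w$. Among bases of equal weight, comparing $t$ is the same as comparing $\ell$.

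Replace $A$ by a base that covers it and has as many elements in $B$ as possible. Contract $A\cap B$ and delete all elements outside $A\cup B$. Now $A$ and $B$ are disjoint bases of some size $r$, and $B$ still minimizes $\ell$. Moreover,
$$\text{no base that covers }A\text{ meets }B.\tag{1}$$
We must bound $r$, and may assume $r\ge1$. Order the elements by $\ell$, breaking ties in favor of $B$. Then $B$ is the greedy base, so no element of $B$ is spanned by earlier elements.

Put $s=(k+1)H$. A *long move* is a base $(A\setminus X)\cup Y$ of $\ell$-value at most $\ell(A)$, where $X\subseteq A\cap E_g$, $Y\subseteq B\cap E_h$ and $|X|=|Y|\ge s$. Its *direction* is $h-g$. Let $\mathcal D\subseteq\{-\Delta,\dots,\Delta\}^k$ be the set of directions of long moves.

*Step 1. If $X_0\subseteq A$ and $Y_0\subseteq B$ satisfy $|X_0|+|Y_0|-r>p^2(s-1)$, then some long move has $X\subseteq X_0$ and $Y\subseteq Y_0$.*

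The set $X_0\cup Y_0$ has rank at most $r$. So more than $p^2(s-1)$ of its elements are spanned by earlier elements of the same set. None of them lies in $B$, so all of them lie in $\mathrm{out}_A(X_0,Y_0)$.

Choose $X_1\subseteq\mathrm{out}_A(X_0,Y_0)$ inside one class, with $|X_1|>p(s-1)$. Lemma 1(b) gives $\mathrm{out}_A(X_1,Y_0)=X_1$, and therefore $|\mathrm{in}_A(X_1,Y_0)|>p(s-1)$.

Now choose $Y\subseteq\mathrm{in}_A(X_1,Y_0)$ inside one class, with $|Y|\ge s$. Lemma 1(a) gives $\mathrm{in}_A(X_1,Y)=Y$. Together with $X=\mathrm{out}_A(X_1,Y)$, this is a long move.

*Step 2. The origin is not in the convex hull of $\mathcal D$.*

Suppose otherwise, and take a minimal subset $d_0,\dots,d_j$ of $\mathcal D$ whose hull contains the origin. Then $j\le k$. By Cramer's rule there are positive integers $\mu_i\le j!\,\Delta^j\le H$ with $\sum_i\mu_id_i=0$. In particular $\sum_i\mu_i\le s$.

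Let $A_i$ be a long move of direction $d_i$ that exchanges $L_i\ge s$ elements. Since $\sum_i\mu_i/L_i\le1$, the vector
$$z=\mathbf 1_A+\sum_i\frac{\mu_i}{L_i}\,(\mathbf 1_{A_i}-\mathbf 1_A)$$
is a convex combination of bases. It satisfies $\ell(z)\le\ell(A)$.

Take the sets $A\cap E_g$ and $B\cap E_g$ as cells. The $i$-th term transfers exactly $\mu_i$ units from one cell of $A$ to one cell of $B$. Hence all cell sums of $z$ are integers. By Fact 1, some base with these cell sums has $\ell$-value at most $\ell(A)$. Its weight is $w(A)+\sum_i\mu_id_i=w(A)$, and it contains $\sum_i\mu_i\ge1$ elements of $B$. This contradicts (1).

*Step 3. Counting.*

By Step 2, the system $\theta\cdot d\ge1$ $(d\in\mathcal D)$ is feasible. If $\mathcal D$ is empty, take $\theta=0$. Otherwise some solution consists of $D^{-1}\mathbf 1$ padded with zeros, where $D$ is a nonsingular square submatrix of the system. Multiplying by $|\det D|\ge1$ gives an integer solution with
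$$\|\theta\|_\infty\le k!\,\Delta^{k-1}\le(k\Delta)^{k-1}.$$

Put $\varphi(e)=\theta\cdot w(e)$, and let $\alpha$ and $\beta$ be its smallest and largest values. Then $\beta-\alpha\le H$. For each integer $\tau\in[\alpha,\beta]$, define
$$X_\tau=\{a\in A:\varphi(a)\ge\tau\},\qquad Y_\tau=\{b\in B:\varphi(b)\le\tau\}.$$
A long move from $X_\tau$ to $Y_\tau$ would have a direction $d$ with $\theta\cdot d\le0$, so there is none. Step 1 then gives $|X_\tau|+|Y_\tau|-r\le p^2(s-1)$. The sum of the left-hand sides over $\tau$ is
$$\sum_{a\in A}(\varphi(a)-\alpha+1)+\sum_{b\in B}(\beta-\varphi(b)+1)-r(\beta-\alpha+1)=r+\varphi(A)-\varphi(B).$$
Therefore $r\le\theta\cdot(w(B)-w(A))+(H+1)p^2(s-1)$, which implies the stated bound. □

**Corollary 1.** *In the BSTP with costs in $\{0,\dots,\Delta\}$, every nondominated point is attained within $\Delta+2\Delta(\Delta+1)^3$ exchanges of a supported efficient tree.*

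*Proof.* The minimizers of $t+\lambda c$ at $\lambda_1=1/(2\Delta)$ and $\lambda_2=\Gamma+1$ are the two lexicographic optima. The cost of an efficient tree $A$ lies between their costs. Proposition 1 with $\psi=c-c(A)$ gives a supported tree $B$ with $|c(A)-c(B)|\le\Delta$. Apply Theorem 1, and note that a tree covering an efficient tree has the same objective vector. □

*Remark 1.* Consider a path with doubled edges, where exchanges are independent, and let $t=0$.

- For $k=1$, let the exchanges change the cost by $\Delta$ or by $-(\Delta-1)$. A total change of $-1$ needs $2\Delta-3$ exchanges, so $R$ must grow at least linearly in $\Delta$.
- For general $k$, let the changes be $e_1+\Delta e_2$ and $-e_i+\Delta e_{i+1}$ for $2\le i\le k$, where the $e_i$ are the unit vectors and $e_{k+1}=0$. A total change of $je_1$ needs at least $j\Delta^{k-1}$ exchanges. So the power $\Delta^{k-1}$ in Theorem 1 is optimal.

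## 3 Algorithms for finding the KS solution and the Pareto front

### 3.1 Algorithm construction

Theorem 1 bounds the number of exchanges, but it does not say which edges take part. The next theorem identifies them by solving one two-class problem for each pair of classes. Two-class problems and class offsets were studied in [9, 10].

**Theorem 2.** *Let $M$ be any matroid with $w:E\to\{0,\dots,\Delta\}^k$ and $t:E\to\mathbb R$. For every base $B$ and integer $q\ge1$, there is a set $K$ of at most $2p^2q$ elements with the following property: every base $A$ with $|A\setminus B|\le q$ is covered by a base that agrees with $B$ outside $K$. For a connected graph with $m$ edges and times in $\{0,\dots,\Gamma\}$, the set $K$ can be computed in time $\tilde O(pm)$.*

*Proof.* Perturb $t$ slightly, so that the differences $t(e)-t(f)$ with $e\ne f$ are nonzero and pairwise distinct, and strict comparisons between bases are preserved. For integer times, replacing the time of the $i$-th element by $4m^4t(e_i)+i+2mi^2$ achieves this.

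*Construction.* Put $N=E\setminus B$, $B_g=B\cap E_g$ and $N_h=N\cap E_h$. Fix $g$ and $h$, possibly equal. For a real $\gamma$ that creates no tie, order $B_g\cup N_h$ by $t+\gamma$ on $B_g$ and by $t$ on $N_h$.

As $\gamma$ grows, the elements of $B_g$ gain predecessors and those of $N_h$ lose predecessors. So the sets $\mathrm{out}_B(B_g,N_h)$ and $\mathrm{in}_B(B_g,N_h)$ both grow with $\gamma$, starting from the empty set. Let $X_{gh}$ and $Y_{gh}$ be their largest values of size at most $q$. Put
$$X^h=\bigcup_gX_{gh},\qquad Y^g=\bigcup_hY_{gh}.$$
Define two families of sets:

- $K_h^+$ consists of the $e\in N_h$ that are not spanned by $B\setminus X^h$ together with the elements of $N_h$ of smaller time.
- $K_g^-$ consists of the $f\in B_g$ that are spanned by $(B\setminus B_g)\cup Y^g$ together with the elements of $B_g$ of smaller time.

Counting ranks gives $|K_h^+|\le|X^h|\le pq$ and $|K_g^-|\le|Y^g|\le pq$. Let $K$ be the union of all these sets. Then $|K|\le2p^2q$.

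*Correctness.* Take the sets $B_g$ and $N_h$ as cells. Let $A'$ have the least time among the bases with the same cell counts as $A$. Then $A'$ covers $A$, and $|A'\setminus B|\le q$.

By Fact 1, $A'$ is optimal for the linear program over the base polytope with these cell counts. By linear programming duality, we can add a constant to $t$ on each cell so that $A'$ becomes a minimum base of $M$. Order $E$ by the modified times, breaking ties in favor of $A'$. All scans below use this order and the base $B$. Thus
$$\mathrm{out}(B,N)=B\setminus A',\qquad\mathrm{in}(B,N)=A'\setminus B.$$

Inside a cell, the order is that of $t$. On $B_g\cup N_h$ there is at most one tie, so the order there is one of those used in the construction. Lemma 1 gives
$$|\mathrm{in}(B_g,N_h)|\le|\mathrm{in}(B,N_h)|=|\mathrm{out}(B,N_h)|\le|\mathrm{out}(B,N)|\le q.$$
Hence $\mathrm{out}(B_g,N_h)\subseteq X_{gh}$ and $\mathrm{in}(B_g,N_h)\subseteq Y_{gh}$. Applying Lemma 1 again,
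$$\mathrm{out}(B,N_h)\subseteq X^h,\qquad\mathrm{in}(B_g,N)\subseteq Y^g.\tag{2}$$

Let $e\in A'\cap N_h$. By Lemma 1(a), $e$ belongs to the greedy base $T$ of $B\cup N_h$. The set $T-e$ spans every earlier element of $N_h$. By (2), it also contains $B\setminus X^h$. Since it does not span $e$, we have $e\in K_h^+$.

Let $f\in B_g\setminus A'$. By Lemma 1(b), $f\in\mathrm{out}(B_g,N)$. So $f$ is spanned by $B\setminus B_g$ and the earlier accepted elements of that scan. By (2), each of these lies in $Y^g$ or is an earlier element of $B_g$. Hence $f\in K_g^-$. This shows that $A'$ agrees with $B$ outside $K$.

*Running time.* For each $g$, contract $B\setminus B_g$ once. For each $h$, a bisection over half-integers $\gamma$ takes $O(\log(m\Gamma))$ runs of Kruskal's algorithm on $|B_g|+|N_h|$ edges. These sizes sum to $O(pm)$. Each set $K_h^+$ or $K_g^-$ takes one more run. □

We write $\mathrm{KERNEL}(G,B,q)$ for the minor obtained by contracting $B\setminus K$ and deleting all other edges outside $K$. Contracted edges are always counted as part of each tree of a minor. The determinant method of [2] is then applied only to this small graph.

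**Lemma 2.** *Fix $k$. In a connected graph with $\mu$ edges and times in $\{0,\dots,\Gamma\}$, all vectors $(w(T),t(T))$ of spanning trees can be listed, and a tree found for any one of them, in time $\tilde O((\mu\Delta)^{O(1)}\Gamma)$. Alternatively, time $\tilde O(2^{O(\mu)})$ suffices.*

*Proof.* Give edge $e$ the weight $x^{w(e)}y^{t(e)}$. By the matrix-tree theorem, the reduced Laplacian has determinant $\sum_Tx^{w(T)}y^{t(T)}$. Its coefficients are at most $2^\mu$. Its degree is at most $\mu\Delta$ in each $x_i$ and at most $\mu\Gamma$ in $y$.

Substitute powers of two for the variables, so that the coefficients occupy disjoint blocks of bits. Fraction-free elimination computes the determinant with $O(\mu^3)$ operations on integers of $(\mu\Delta)^{O(1)}\Gamma$ bits. Each operation takes near-linear time. To recover a tree, try the edges in turn and delete each one whose removal leaves the vector attainable.

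The second bound follows by enumerating all edge sets. □

### 3.2 Algorithm statement

Let $(c^U,t^U)$ and $(c^N,t^N)$ be the Utopia and Nadir points, that is, the coordinatewise minimum and maximum over the front. If they coincide, the front is a single point. Otherwise put
$$\rho_c(T)=\frac{c(T)-c^U}{c^N-c^U},\qquad\rho_t(T)=\frac{t(T)-t^U}{t^N-t^U},\qquad\rho=\max\{\rho_c,\rho_t\}.$$

**Definition 2.** A *KS tree* is an efficient tree that minimizes $\rho$ over all spanning trees.

**Algorithm 1** Find a KS tree

1. Compute minimum trees for $t+\lambda c$ at $\lambda_1=1/(2\Delta)$ and $\lambda_2=\Gamma+1$. They give the Utopia and Nadir points. If these coincide, return either tree.
2. Apply Proposition 1 with $\psi=\rho_c-\rho_t$ to obtain $B_1$ and $B_2$.
3. Set $G'\leftarrow\mathrm{KERNEL}(G,B_2,\Delta+R)$.
4. Using Lemma 2, return a tree of $G'$ that lexicographically minimizes $(\rho,\rho_c+\rho_t)$.

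**Theorem 3.** *For integer costs in $[0,\Delta]$ and integer times in $[0,\Gamma]$, Algorithm 1 finds a KS tree in time $\tilde O(m\Delta+\Delta^{O(1)}\Gamma)$. The factor $\Gamma$ can be replaced by $2^{O(\Delta^6)}$.*

*Proof.* Let $A$ lexicographically minimize $(\rho,\rho_c+\rho_t)$ over all trees. Every such tree is a KS tree. Since $\psi(B_1)\ge0$,
$$\rho_c(A)\le\rho(A)\le\rho(B_1)=\rho_c(B_1),$$
so $c(A)\le c(B_1)$. In the same way, $t(A)\le t(B_2)$. As $B_2$ minimizes $t+\lambda c$ with $\lambda>0$, this forces $c(A)\ge c(B_2)$.

The trees $B_1$ and $B_2$ differ by at most one exchange, so $|c(A)-c(B_2)|\le\Delta$. By Theorems 1 and 2, some tree of $G'$ covers $A$. Line 4 therefore returns a global lexicographic minimizer.

Lines 1–3 take time $\tilde O(m\Delta)$. The graph $G'$ has $O(\Delta^6)$ edges, so Lemma 2 gives the remaining term. □

For the whole front, let $F(\tau)$ be the least time of a tree of cost exactly $\tau$, or $\infty$ if there is none. Computing a kernel of $G$ for each $\tau$ would take quadratic time. We instead shrink the graph together with the interval of costs.

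**Procedure 1** $\mathrm{FRONT}(G',I)$, where $I$ is an interval of $L$ integers and $L$ is a power of two

1. Find the least and greatest tree costs in $G'$. If no $\tau\in I$ lies between them, report $F=\infty$ on $I$ and return.
2. Choose such a $\tau$. Find a weighted-sum tree $B$ of $G'$ with $|c(B)-\tau|\le\Delta$.
3. Set $G''\leftarrow\mathrm{KERNEL}(G',B,L+\Delta+R)$.
4. If $L=1$, report $F(\tau)$ by applying Lemma 2 to $G''$. Otherwise call $\mathrm{FRONT}$ on $G''$ with each half of $I$.

**Theorem 4.** *For integer costs in $[0,\Delta]$ and integer times in $[0,\Gamma]$, all values $F(\tau)$, and hence all nondominated points, can be computed deterministically in time $\tilde O(m+n\Delta^{O(1)}\Gamma)$. The factor $\Gamma$ can be replaced by $2^{\Delta^{O(1)}}$.*

*Proof.* First keep, in each class, only the greedy forest for $t$. This preserves $F$. Indeed, in any tree $T$ we may replace $T\cap E_g$ by the greedy completion of $T\setminus E_g$ within $E_g$. The completion has the same size, has no greater time, and lies in the greedy forest of $E_g$. This step takes time $\tilde O(m)$ and leaves at most $pn$ edges.

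Call $\mathrm{FRONT}$ with $I=\{0,\dots,L_0-1\}$, where $L_0$ is the least power of two that is at least $n\Delta$. Line 2 is Proposition 1 with $\psi=c-\tau$ and $\lambda_{1,2}=\mp(\Gamma+1)$.

The invariant is that $G'$ and $G$ have the same function $F$ on $I$. A tree of $G'$ with cost in $I$ differs in cost from $B$ by at most $L+\Delta$. By Theorems 1 and 2, applied to $G'$, it is covered by a tree of $G''$. Conversely, every tree of $G''$ is a tree of $G'$. So the invariant is maintained, and the reported values are correct.

A call with interval length $L$ receives a graph with at most $2p^2(2L+\Delta+R)=\Delta^{O(1)}L$ edges. Its lines 1–3 take time $\tilde O(\Delta^{O(1)}L)$. There are at most $L_0/L$ such calls, and $O(\log L_0)$ values of $L$. Each of the at most $L_0$ final calls applies Lemma 2 to $O(\Delta^6)$ edges. A last scan of $F$ removes the dominated points. □

With $t=0$, Theorem 4 lists all possible costs of spanning trees in time $\tilde O(m+n\Delta^{O(1)})$. This solves the exact spanning tree problem of [2] for all targets at once.

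*Remark 2.* Some restriction on the weights is needed unless P = NP. Take a path whose $i$-th edge is doubled, with weights $(a_i,0)$ and $(0,a_i)$. The least value of $\rho$ is $1/2$ exactly when the numbers $a_i$ can be split into two sets of equal sum. All these trees are supported. So even the choice among supported trees is NP-hard once non-extreme ones are included.

## 4 More than two objectives

Fix $k\ge2$, and let $F(\tau)$ be the least time of a tree with $w(T)=\tau\in\mathbb Z^k$. Theorems 1 and 2 already apply, so only the choice of $B$ needs a new argument.

**Lemma 3.** *Consider a connected graph with $\mu$ edges and times in $\{0,\dots,\Gamma\}$, and a box $I\subseteq\mathbb R^k$ with integer corners. In time $\tilde O(\mu^2)$, one can either conclude that no tree has its weight in $I$, or find a weighted-sum tree whose weight is within Euclidean distance $(k+1)\Delta\sqrt\mu$ of $I$.*

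*Proof.* Let $\Pi\subseteq\mathbb R^{k+1}$ be the convex hull of the vectors $(w(T),t(T))$. Linear optimization over $\Pi$ is a minimum spanning tree problem. By the equivalence of optimization and separation [12, Chapter 6], $\tilde O(1)$ such computations decide whether $\Pi$ meets $I\times\mathbb R$. If it does, they give a point $y$ of the intersection with least last coordinate, written as a convex combination of at most $k+2$ trees with positive coefficients.

The point $y$ lies on the lower boundary of $\Pi$. Hence it minimizes some $t+\lambda\cdot w$ over $\Pi$, and so does every tree in the combination.

We merge these trees two at a time, as in swap rounding [3]. Let $T\ne T'$ have coefficients $\sigma$ and $\sigma'$. In time $O(\mu)$, find $e\in T\setminus T'$ and $f\in T'\setminus T$ such that $T-e+f$ and $T'-f+e$ are trees. Both are again minimizers, since the sum of their values is unchanged.

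Suppose we changed $T$ with probability $\sigma'/(\sigma+\sigma')$, and $T'$ otherwise. The average weight vector would move by a step of mean zero and length at most $\sqrt k\,\Delta$. So one of the two choices increases its squared distance from its starting point by at most $k\Delta^2$, and we take that choice. After at most $(k+1)\mu$ steps a single tree remains, and it satisfies the bound. □

**Theorem 5.** *For fixed $k$, weights $w:E\to\{0,\dots,\Delta\}^k$ and integer times in $[0,\Gamma]$, all nondominated points of the $(k+1)$-objective spanning tree problem can be computed deterministically in time $\tilde O(m+n^k\Delta^{O(1)}\Gamma)$. The factor $\Gamma$ can be replaced by $2^{\Delta^{O(1)}}$. The hidden constants and exponents depend on $k$.*

*Proof.* The case $k=1$ is Theorem 4. For $k\ge2$, proceed in the same way with boxes of side $L$, each split into $2^k$ parts. Lemma 3 replaces lines 1 and 2. If the input graph of a call has $\mu$ edges, use
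$$q=\Big\lceil k(k\Delta)^{k-1}\big(L+(k+1)\Delta\sqrt\mu\big)\Big\rceil+R.$$
Theorems 1 and 2 preserve $F$ on the box as before.

The kernel has at most $a(L+\sqrt\mu)$ edges, for some $a=\Delta^{O(1)}$ with $a\ge p$. We claim that every call has $\mu\le16a^2L$. This holds at the root, where $\mu\le pn$. If it holds for a call, then its kernel has at most $5a^2L\le16a^2(L/2)$ edges, which proves the claim.

Apart from Lemma 2, a call therefore takes time $\tilde O(\Delta^{O(1)}L^2)$. There are at most $(L_0/L)^k$ calls of side $L$, and $k\ge2$, so each level takes time $\tilde O(n^k\Delta^{O(1)})$. Each final call applies Lemma 2 to $\Delta^{O(1)}$ edges. Prefix minima of $F$ over the grid then identify the nondominated points. □

The exponent $k$ is optimal. Take a path with doubled edges, split into $k$ equal groups, where an exchange in group $i$ raises $w_i$ by one and lowers $t$ by one. It has $\Omega(n^k)$ nondominated points.

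## 5 Conclusion

When one objective of the BSTP takes integer values in a bounded range, every nondominated point lies a bounded number of exchanges from a supported tree, and these exchanges can be localized quickly. For such instances, this answers the question of [15] on KS solutions over the whole front. It also yields the front itself in near-linear time. The proximity and kernel theorems hold for all matroids.

The results are theoretical: the powers of $\Delta$ are large, and we report no experiments. The main remaining question is the true size of the additive term in Theorem 1. For $k=1$ it lies between $\Omega(\Delta)$ and $O(\Delta^4)$.
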